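# A (3/2 + ε)-Approximation for Bin Packing with Geometric Constraints

Claude

*Autonomous unpublished manuscript*

Weighted points in the plane are to be packed into the fewest bins of unit capacity, and the points of each bin must lie in an axis-parallel unit square. Chandra, Hirschberg and Wong gave a heuristic that uses at most 3.8 times the minimum number of bins, and later results on capacitated set cover yield 2.357 + ε. For every fixed ε > 0 we give a deterministic polynomial-time algorithm with ratio 3/2 + ε. No ratio below 3/2 is possible unless P = NP. The algorithm extends to any fixed bounded figure with nonempty interior, in any fixed dimension, provided the figure is described by rational polynomial inequalities. In this generality the ε cannot be removed: for axis-parallel unit cubes of a sufficiently large fixed dimension, ratio exactly 3/2 is NP-hard. For weight vectors with a fixed number s ≥ 2 of components, we lower the bound s + 2.8 to ln s + 1.55.

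---

In ordinary bin packing, any items of total weight at most 1 may share a bin. When the items are terminals and the bins are processors, the terminals served by one processor should also be close together. Chandra, Hirschberg and Wong [4] modeled this requirement as follows. A figure $G$ is fixed, and a *$G$-figure* is a translate of $G$ (or a congruent copy, if rotations are allowed). The input is a set $P$ of $n$ points, each point $a$ having a weight $0<p_a<1$. All input numbers are rational. We seek a partition of $P$ into *bins* such that

(i) each bin is contained in a $G$-figure;

(ii) each bin has total weight at most 1; and

(iii) the number of bins is as small as possible.

In the multi-dimensional version, each weight is a vector with $s$ components, and (ii) applies to every component.

Write $M(Q)$ for the minimum number of bins needed for $Q\subseteq P$. For an algorithm $H$, let $\tau_H(G)$ be the supremum over all inputs of the number of bins used by $H$ divided by $M(P)$. The main theorem of [4] is that a sweep heuristic has $\tau\le 3.8$ when $s=1$ and $G$ is an oriented (that is, axis-parallel) unit square. That paper also gives the bounds 6 for circles and $s+2.8$ for squares with vector weights, and it asks for better algorithms.

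The best bound we know in the literature comes from two later results. Hochbaum and Maass [10] gave an approximation scheme for covering points by squares or balls without capacities. Berman, Karpinski and Lingas [3] showed that an $r$-approximation for an uncapacitated set cover problem yields an $(r+1.357)$-approximation for its capacitated version. Together these give $2.357+\varepsilon$. For points of equal weight, Ghasemi and Razzazi [9] obtained an approximation scheme for covering by unit balls. Bandyapadhyay et al. [1] treat equal weights with a prescribed collection of balls, which their algorithms are allowed to enlarge. Here the weights are arbitrary, and neither figures nor capacities are enlarged.

For oriented unit squares and $s=1$ we prove that $\tau\le 3/2+\varepsilon$ is attainable in polynomial time for every fixed $\varepsilon>0$ (Theorem 1). The familiar reduction from Partition rules out every ratio below $3/2$ unless P = NP (Theorem 2), so the approximation threshold is determined. The main step is an algorithm with ratio exactly $3/2$ for points in a region of bounded size. If such a region needs many bins, a greedy procedure does better than $3/2$. If it needs few, we enumerate their positions and round a linear program at a cost of one extra bin for every two. The shifting method of [10] then combines the regions.

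Section 3 treats other figures and shows that, for cubes of large fixed dimension, the loss of $\varepsilon$ is unavoidable unless P = NP. Section 4 treats vector weights.

## 1. THE ALGORITHM

In this section and the next, $s=1$ and $G$ is a closed oriented unit square.

Call a set of points *admissible* if it lies in a $G$-figure. A square containing a nonempty set can be moved until its left and bottom sides each meet a point of that set. We can therefore compute a list $\mathcal S$ of at most $n^2$ admissible subsets of $P$ such that every admissible subset of $P$ is contained in a member of $\mathcal S$.

A *cell* is a set $[i,i+1)\times[j,j+1)$ with $i,j$ integers. The points in one cell form an admissible set. Let $\kappa(Q)$ be the number of cells that meet $Q$.

A point is *large* if its weight exceeds $1/2$, and *small* otherwise. The *score* of a point of weight $p$ is

$$
\varphi(p)=\begin{cases}1, & p>1/2,\\ 1/2, & 1/3<p\le 1/2,\\ 4p/3, & p\le 1/3.\end{cases}
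$$

The score $\varphi(R)$ of a set $R$ is the sum of the scores of its points.

The *cell packing* of $R$ treats each cell separately. Large points are packed singly, points with weights in $(1/3,1/2]$ two to a bin, and points with weights in $(1/4,1/3]$ three to a bin. The remaining points are taken in any order, and a new bin is started whenever the next point does not fit in the current one.

We use two procedures for packing a set $Q\subseteq P$.

**Procedure A.**

(i) Take the large points $a$ of $Q$ one at a time. Among the sets $Y$ of still unpacked small points of $Q$ for which $Y\cup\{a\}$ is a bin, find a set $Y_a$ whose score is at least $2/3$ of the maximum. Form the bin $Y_a\cup\{a\}$.

(ii) Apply the cell packing to the points that remain.

Step (i) is a knapsack problem for each $S\in\mathcal S$ containing $a$. Knapsack can be approximated within any fixed factor less than 1 in polynomial time [11], so the procedure is polynomial. It is a variant of the greedy method of [3], which also fills the bins of large points first and then packs within the sets of a cover.

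**Procedure B($k$).** Try every $m\le \min(k,n)$ and every sequence $S_1,\dots,S_m$ of members of $\mathcal S$, with repetitions allowed. For each sequence, try every one-to-one assignment of the large points of $Q$ to indices $1,\dots,m$ in which a point assigned to $j$ lies in $S_j$. Let $c_j$ be 1 minus the weight assigned to $j$. For each trial do the following.

(i) Introduce a variable $x_{aj}$ for each small $a\in Q$ and each $j$ with $a\in S_j$. Find a vertex of the polytope

$$
x_{aj}\ge0,\qquad \sum_j x_{aj}=1\ \text{ for each } a,\qquad \sum_a p_ax_{aj}\le c_j\ \text{ for each } j. \tag{1}
$$

If the polytope is empty, abandon the trial.

(ii) Form a bin for each $j$. It contains the large point assigned to $j$, if there is one, and the small points with $x_{aj}=1$.

(iii) Call the other small points *split*. For each split point $a$, choose two indices $j$ with $x_{aj}>0$, and regard $a$ as an edge joining them. Partition the edges into at most $m/2$ groups, each consisting of one edge or of two edges with a common end. (Lemma 3 shows how.) Make each group a new bin.

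The procedure returns the best packing found, if there is one.

**Algorithm $H_\ell$.** Fix a positive integer $\ell$. For each shift $(u,v)\in\{0,\dots,\ell-1\}^2$, group the cells into *blocks* of $\ell\times\ell$ cells, putting cell $(i,j)$ in block $(\lfloor (i-u)/\ell\rfloor,\lfloor (j-v)/\ell\rfloor)$. For the set $Q$ of points in each nonempty block, run Procedures A and B($54\kappa(Q)$) and keep the better packing. The union over the blocks is a packing of $P$. Return the best of these $\ell^2$ packings.

## 2. ANALYSIS OF THE ALGORITHM

We first bound the number of bins used in a single block.

**LEMMA 1.**

(i) *A bin with no large point has score at most $13/9$.*

(ii) *In a bin with a large point, the small points have total score at most $13/18$.*

(iii) *The cell packing of $R$ uses at most $\varphi(R)+3\kappa(R)$ bins.*

*Proof.* (i) The bin has zero, one or two points with weight in $(1/3,1/2]$. Its score is then at most $\frac43$, $\frac12+\frac43\cdot\frac23$ or $1+\frac43\cdot\frac13$, respectively. The largest of these is $13/9$.

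(ii) The small points weigh less than $1/2$ in total, so at most one has weight above $1/3$. Their score is at most $\frac43\cdot\frac12$ if there is no such point, and at most $\frac12+\frac43\cdot\frac16=\frac{13}{18}$ if there is one.

(iii) Fix a cell, and disregard the last bin in each of the three classes of small points. Every other bin holds a large point, or two points of score $1/2$, or points of weight at most $1/3$ whose total weight exceeds $3/4$. In each case its score is at least 1. ∎

**LEMMA 2.** *Procedure A uses at most $\frac{13}{9}M(Q)+3\kappa(Q)$ bins.*

*Proof.* Write $M=M(Q)$, and let $L$ be the number of large points. Fix an optimal packing, and let $O_a$ be the set of small points packed with the large point $a$. Put $O=\bigcup_aO_a$ and $Y=\bigcup_aY_a$. Both unions are disjoint.

When $a$ is processed, $O_a\setminus Y$ is one of the available choices. Hence $\varphi(Y_a)\ge\frac23\varphi(O_a\setminus Y)$. Summing over $a$ gives

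$$
\varphi(Y)\ge\tfrac23\bigl(\varphi(O)-\varphi(Y)\bigr),\qquad\text{so}\qquad \varphi(Y)\ge\tfrac25\varphi(O).
$$

By Lemma 1, the set $R$ left for step (ii) satisfies

$$
\varphi(R)\le \tfrac{13}{9}(M-L)+\varphi(O)-\varphi(Y)\le\tfrac{13}{9}(M-L)+\tfrac35\cdot\tfrac{13}{18}L .
$$

The number of bins used is therefore at most

$$
L+\varphi(R)+3\kappa(Q)\le \tfrac{13}{9}(M-L)+\tfrac{43}{30}L+3\kappa(Q).
$$

Since $43/30<13/9$, the lemma follows. ∎

The next proof uses the forest structure of a vertex of an assignment polytope, familiar from Lenstra, Shmoys and Tardos [13]. The division of a tree into pairs of adjacent edges is a classical fact, and Wu and Zhou [16] have used it to round fractional allocations in fair division. In our setting, two adjacent edges are points that satisfy both the geometric constraint and the weight constraint.

**LEMMA 3.** *Every trial of Procedure B($k$) that is not abandoned yields a packing of $Q$ into at most $3m/2$ bins. If $M(Q)\le k$, the procedure returns a packing into at most $\frac32M(Q)$ bins.*

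*Proof.* The sets formed in step (ii) are bins, by (1).

We claim that the multigraph of step (iii) is a forest. Suppose that distinct split points $a_1,\dots,a_r$, $r\ge2$, form a cycle in which $a_i$ joins $j_i$ to $j_{i+1}$, where $j_{r+1}=j_1$. For each $i$, add $\delta/p_{a_i}$ to $x_{a_ij_i}$ and subtract the same amount from $x_{a_ij_{i+1}}$. None of the sums in (1) changes, and all the altered variables were positive. The result is thus feasible for small $\delta$ of either sign, which is impossible at a vertex.

Consider a tree of the forest with at least two edges. Root it, and let $v$ be a deepest leaf, with parent $u$. If $u$ has another child, that child is also a leaf, and we group the edges from $u$ to these two children. Otherwise $u$ has a parent, and we group the two edges at $u$. In both cases the remaining edges, if any, form a tree, and we repeat. A final single edge forms its own group.

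A tree on $t$ vertices thus gives $\lceil (t-1)/2\rceil\le t/2$ groups, and the forest gives at most $m/2$. The points of a group all lie in one set $S_j$. There are at most two of them, and both are small. Each group is therefore a bin, which proves the first statement.

If $M(Q)\le k$, some trial has $m=M(Q)$, sets $S_j$ containing the bins of an optimal packing, and the assignment of large points given by that packing. The same packing supplies a solution of (1), so this trial is not abandoned. ∎

**LEMMA 4.** *The better of Procedures A and B($54\kappa(Q)$) uses at most $\frac32M(Q)$ bins.*

*Proof.* If $M(Q)\le54\kappa(Q)$, apply Lemma 3. Otherwise $3\kappa(Q)<M(Q)/18$. Lemma 2 then gives the bound, because $\frac{13}9+\frac1{18}=\frac32$. ∎

**THEOREM 1.** *For $s=1$ and oriented unit squares $G$, algorithm $H_\ell$ has*

$$
\tau(G)\le \tfrac32\,(1+1/\ell)^2 .
$$

*Its running time is $n^{O(\ell^2)}$ times a polynomial in the input length. In particular, $\ell=\lceil5/\varepsilon\rceil$ gives $\tau(G)\le 3/2+\varepsilon$.*

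*Proof.* Fix an optimal packing of $P$, and choose the shift $(u,v)$ uniformly at random. The points of one optimal bin occupy at most two consecutive columns of cells. These columns fall in different columns of blocks with probability at most $1/\ell$. The same holds independently for rows. The expected number of blocks that meet the bin is therefore at most $(1+1/\ell)^2$.

The nonempty intersections of the optimal bins with a block form a packing of that block. Hence some shift satisfies

$$
\sum_{\text{blocks }Q}M(Q)\le(1+1/\ell)^2M(P). \tag{2}
$$

Lemma 4 now gives the ratio.

For each shift there are at most $n$ nonempty blocks, each with $\kappa(Q)\le\ell^2$. Procedure B($k$) makes $n^{O(k)}$ trials. Each takes polynomial time, since a vertex of a rational polytope can be found in polynomial time. Finally, $\frac32(1+1/\ell)^2\le\frac32+\frac{9}{2\ell}$. ∎

The matching lower bound is the standard one for bin packing (see also [3]). Geometry makes it hold even when an additive constant is allowed.

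We use the NP-complete problem Partition [12] in the following form. Given positive integers $w_1,\dots,w_r\le W$ with sum $2W$, decide whether some of them sum to $W$. A *copy* of this instance is a set of $r$ points with weights $w_i/(W+\frac12)$, all lying in one cell. If the answer is yes, a copy fits in two bins, each with spare capacity $1/(2W+1)$. If the answer is no, it needs at least three bins.

**THEOREM 2.** *Let $\rho<3/2$ and $C$ be constants. Unless P = NP, no polynomial-time algorithm for oriented unit squares always uses at most $\rho M(P)+C$ bins.*

*Proof.* Choose $N\ge1$ with $2\rho N+C<3N$. Place $N$ copies of a Partition instance so far apart that no square meets two of them. The minimum is $2N$ if the answer is yes and at least $3N$ otherwise. The algorithm would distinguish these cases. ∎

## 3. GENERALIZATION TO ARBITRARY FIGURES

We keep $s=1$. Let $d$ be fixed, and let $G\subset\mathbb R^d$ be a fixed bounded set with nonempty interior. It need not be convex, and rotations may be allowed or forbidden. We make one computational assumption.

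**(L)** A list $\mathcal S$ of admissible subsets of $P$, such that every admissible subset is contained in a member of $\mathcal S$, can be computed in polynomial time.

This holds whenever $G$ is a Boolean combination of polynomial inequalities with rational coefficients, for example a ball or a rational polytope. Indeed, a placement of $G$ is described by a fixed number of real parameters, and membership of each input point is decided by the signs of polynomials of bounded degree in those parameters. For a fixed number of variables, all realizable sign patterns can be listed in polynomial time [6].

Rescale so that $G$ contains an oriented unit cube, and let $D$ be an integer at least the diameter of $G$. Cells are now half-open unit cubes, blocks consist of $\ell^d$ cells, and $H_\ell$ tries $\ell^d$ shifts. The proofs of the following two theorems are in the appendix.

**THEOREM 1′.** *Under assumption (L), algorithm $H_\ell$ has $\tau(G)\le\frac32(1+D/\ell)^d$. Its running time is $n^{O(\ell^d)}$ times a polynomial in the input length. Thus ratio $3/2+\varepsilon$ is attainable in polynomial time for every fixed $\varepsilon>0$.*

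The proof of Theorem 2 applies to every such figure. It leaves open whether ratio $3/2$ itself can be attained, as it can in a bounded region by Lemma 4. In general it cannot.

**THEOREM 2′.** *There is a fixed dimension $d$ such that, for oriented unit cubes in $\mathbb R^d$, it is NP-hard, given $P$ and an integer $N$, to distinguish $M(P)\le2N$ from $M(P)\ge3N+1$. Hence, unless P = NP, a constant ratio $\rho$ is attainable in polynomial time for these cubes if and only if $\rho>3/2$.*

## 4. GENERALIZATION TO THE MULTI-DIMENSIONAL CASE

Let each weight $p_a$ now be a vector with a fixed number $s\ge2$ of components, and let $G$ be as in Section 3. Write $\|p_a\|$ for the largest component of $p_a$. The score of $a$ is $\varphi(\|p_a\|)$, and the cell packing treats $\|p_a\|$ as the weight of $a$. The resulting sets are bins, and Lemma 1(iii) still holds. Fix $0<\delta<1$, and change the two procedures as follows.

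**Procedure A′.** Starting with $R_0=Q$, obtain $R_{i+1}$ from $R_i$ by removing a bin whose score is at least $1-\delta$ times the maximum score of a bin in $R_i$. Continue until no points remain. For each $i$, the first $i$ bins and the cell packing of $R_i$ together form a packing of $Q$. Return the best of these packings.

For fixed $s$ and $\delta$, a $(1-\delta)$-approximation for the 0–1 knapsack problem with $s$ constraints can be found in polynomial time [8]. We apply it to each member of $\mathcal S$. Following a logarithmic number of rounds of set covering with a simpler packing of the remainder is an idea from ordinary vector packing [2, 5].

**Procedure B′($k$).** Call $a$ large if $\|p_a\|>1/s$, and small otherwise. If $Q$ has more than $s^2k$ large points, return nothing. Otherwise proceed as in B($k$), but let an index $j$ receive any set of large points that forms a bin within $S_j$. Read the capacity constraints in (1) componentwise. In step (iii), assign each split point $a$ to an index $j$ with $x_{aj}>0$, with at most $s$ points per index. The split points assigned to each index form one new bin.

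The algorithm runs A′ and B′($\lceil4\kappa(Q)/\delta\rceil$) in each block and is otherwise unchanged. The appendix proves the following.

**THEOREM 3.** *Fix $s\ge2$, $\varepsilon>0$ and a figure $G$ as in Section 3 satisfying (L). For suitable constants $\ell$ and $\delta$, the algorithm runs in polynomial time and has*

$$
\tau(G)\le 1+\ln(31s/18)+\varepsilon .
$$

*In particular, ratio $\ln s+1.55$ is attainable.*

For $s=2$ this is less than 2.25, compared with 4.8 in [4]. The logarithmic order cannot be improved unless P = NP. Ordinary vector packing is the case in which all points lie in one cell, and Sandeep [15] proved that, for sufficiently large fixed $s$, it is NP-hard to approximate within some factor $\Omega(\log s)$.

## 5. CONCLUDING REMARKS

For scalar weights, and assuming P ≠ NP, the infimum of the ratios attainable in polynomial time is $3/2$ for every figure covered by Theorem 1′. We have not determined whether this infimum is attained for squares or circles in the plane, because the dimension in Theorem 2′ is very large. The exponent in our running time is also large, and a practical algorithm with a ratio near $3/2$ would be of interest. For vector weights the exact threshold remains open, even when $s=2$.

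## APPENDIX

**THEOREM 1′.**

*Proof.* Lemmas 1–4 use only the list $\mathcal S$, the admissibility of the points in a cell, and the admissibility of subsets of admissible sets. They therefore remain valid.

Along any axis, the cell indices of the points in one bin differ by at most $D$. Each of the at most $D$ intervening cell boundaries is a block boundary with probability $1/\ell$. The shifts along different axes are independent, so (2) holds with the factor $(1+D/\ell)^d$. Apply Lemma 4, noting that $\kappa(Q)\le\ell^d$ in each block. ∎

For Theorem 2′ we need a sparse family of triples that meets every large product set. The random construction with deletions is standard, and Feder and Vardi [7] use it for a similar purpose in constraint satisfaction. Write $[q]=\{1,\dots,q\}$.

**LEMMA 5.** *For every $t$ there are an integer $q$ and disjoint sets $T_1,\dots,T_t\subseteq[q]^3$ with the following properties.*

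(i) *Each triple in $\bigcup_hT_h$ has three distinct entries. Two different triples in this union have at most one value in common, regardless of position.*

(ii) *Each $T_h$ meets $A_1\times A_2\times A_3$ whenever $A_1,A_2,A_3\subseteq[q]$ all have size at least $q/4$.*

*Proof.* For each $h$, draw $\lceil q^{4/3}\rceil$ triples independently and uniformly. For fixed $h,A_1,A_2,A_3$, the number of these draws in $A_1\times A_2\times A_3$ is binomial with mean at least $q^{4/3}/64$. By the Chernoff bound, it is at most $q^{4/3}/128$ with probability at most $\exp(-q^{4/3}/512)$. There are at most $t8^q$ choices of $h,A_1,A_2,A_3$. With probability tending to 1 as $q\to\infty$, all these counts therefore exceed $q$.

Call a draw bad if it has a repeated entry or shares two different values with another draw, for any $h$. A repeated entry has probability $O(1/q)$, and a given pair of draws shares two values with probability $O(1/q^2)$. The expected number of bad draws is thus $O(q^{2/3})$. With probability tending to 1 there are fewer than $q$ of them. Deleting them gives the required sets. ∎

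**THEOREM 2′.**

*Proof.* We reduce from 3-SAT. We shall place copies of one Partition instance at $N$ sites, together with very light points called probes. For a satisfiable formula, two bins per site will hold all the points. For an unsatisfiable formula, each site will need three bins, and even these will miss some probe.

*A local formula.* Let $\Phi_0$ have $\nu$ variables and $\mu$ clauses, with no variable occurring twice in a clause. For $1\le j\le\mu$, introduce variables $z_{ij}$ ($1\le i\le\nu$) and $y_{ij}$ ($0\le i\le\nu$), both at *position* $(i,j)$. Let $\Phi$ have the clauses

- $(\neg z_{ij}\vee z_{i,j+1})$ and $(z_{ij}\vee\neg z_{i,j+1})$, for $j<\mu$;
- $(\neg y_{0j})$ and $(y_{\nu j})$;
- $(\neg y_{ij}\vee y_{i-1,j}\vee\lambda_{ij})$, for $1\le i\le\nu$.

Here $\lambda_{ij}$ is $z_{ij}$ or $\neg z_{ij}$ according to the sign of variable $i$ in clause $j$ of $\Phi_0$. It is omitted if that variable does not occur in that clause.

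The first group forces $z_{ij}$ to be independent of $j$. For each $j$, the other two groups can be satisfied exactly when some $\lambda_{ij}$ is true. Thus $\Phi$ is satisfiable if and only if $\Phi_0$ is.

Each clause of $\Phi$ has at most three variables, whose positions are within distance 1 of one another. (All geometric distances in this proof are in the maximum norm.) Each variable occurs in at most five clauses. We can therefore color the clauses with 13 colors so that clauses sharing a variable have different colors.

A *type* is a pair consisting of a color and a vector $\beta\in\{1,2\}^3$. Apply Lemma 5 with $t=104$, indexing the sets $T_h$ by types. The integer $q$ and these sets are fixed, independently of $\Phi_0$.

*Sites and probes.* For each variable $u$ of $\Phi$ and each $i\in[q]$, create a *site* $(u,i)$. Let $N$ be the number of sites. Site $(u,i)$ has four *ports* $(\lambda,b)$, where $\lambda\in\{u,\neg u\}$ and $b\in\{1,2\}$.

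Let $C=(\lambda_1\vee\dots\vee\lambda_r)$, $r\le3$, be a clause with variables $u_1,\dots,u_r$. For each $\beta\in\{1,2\}^3$ and each triple $(i_1,i_2,i_3)\in T_{(\mathrm{color}(C),\beta)}$, create a *probe*. For $1\le j\le r$, attach it to port $(\lambda_j,\beta_j)$ of site $(u_j,i_j)$.

Two different probes have at most one site in common. To see this, suppose they share two sites. Their triples then share two different values, so by Lemma 5 they have the same triple and the same type. Their clauses have the same color and a common variable, so they are the same clause. The two probes therefore coincide.

Form a graph $\Gamma$ on the sites and probes. Join each probe to the sites to which it is attached, and join two probes if they are attached to the same port of the same site. This graph has three properties.

(a) No two sites are adjacent.

(b) A site and the probes at any one of its ports form a clique.

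(c) Probes at different ports of one site are not adjacent.

Property (c) holds because an edge between such probes would require a second common site.

*Placing the graph in fixed dimension.* We use truncated graph distances as coordinates, a standard device for representing graphs by cubes (compare [14]).

Give a site the position of its variable, and a probe the position of the first variable of its clause. Denote the position of a vertex $v$ by $g(v)$. Adjacent vertices have positions within distance 2. At most $K$ vertices have any one position, where $K$ is an absolute constant.

Number the vertices at each position, and label each vertex by its number together with its position modulo 5. There are $25K$ possible labels. Different vertices with the same label have positions at distance at least 5.

For each label $c$, let $f_c(v)$ be 0 if $v$ has label $c$. Let it be 1 if $v$ has a different label but has a neighbor with label $c$, and 2 otherwise. Map $v$ to

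$$
f(v)=\bigl(g(v)/2,\ (f_c(v))_c\bigr)\in\mathbb R^d,\qquad d=2+25K .
$$

Adjacent vertices have images within distance 1. Now let $v,v'$ be distinct and nonadjacent. If their positions are at distance at least 3, their images are at distance at least $3/2$. Otherwise, let $c$ be the label of $v$. Every other vertex with label $c$ has its position at distance at least 3 from $g(v')$, so it is neither $v'$ nor a neighbor of $v'$. Hence $f_c(v)=0$ and $f_c(v')=2$.

It follows that a set of vertices has its image in an oriented unit cube exactly when it is a clique of $\Gamma$.

*The packing instance.* Since Partition is NP-complete, we can compute an instance $w_1,w_2,\dots$ with sum $2W$ whose answer is yes exactly when $\Phi_0$ is satisfiable. Put a copy of it at the image of every site. If there are $Z$ probes, put a point of weight $1/((2W+1)Z)$ at the image of each probe.

Coincident points can be avoided if desired. Multiply all coordinates by $4/5$ and then move each point by less than $1/10$. This does not change which sets are admissible.

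Suppose that $\Phi_0$ is satisfiable, and fix a satisfying assignment of $\Phi$. Pack the copy at each site into two bins. Associate these bins with the two ports of the true literal of that site's variable. Every probe is attached to at least one such port, and we put it in a corresponding bin. By (b) the bins are admissible. All the probes together weigh only $1/(2W+1)$, so the capacities are respected. Thus $M(P)\le2N$.

Suppose that $\Phi_0$ is unsatisfiable and that there is a packing with at most $3N$ bins. Each copy meets at least three bins, and by (a) no bin meets two copies. Each site therefore has exactly three bins, and there are no other bins.

A probe in a bin of a site must be attached to that site. By (c), the probes in any one bin all use the same port of the site. Every site therefore has a *neglected* port, none of whose probes lies in a bin of that site.

For each variable $u$, choose a pair $(\lambda,b)$ that is neglected at $q/4$ or more of the sites $(u,i)$. Set $\lambda$ false. This defines a truth assignment, which must falsify some clause $C=(\lambda_1\vee\dots\vee\lambda_r)$ of $\Phi$.

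For $j\le r$, let $(\lambda_j,\beta_j)$ be the pair chosen for $u_j$, and let $A_j$ be the set of $i$ for which this port is neglected at $(u_j,i)$. For $j>r$, put $\beta_j=1$ and $A_j=[q]$. By Lemma 5, the set $T_{(\mathrm{color}(C),\beta)}$ contains a triple in $A_1\times A_2\times A_3$. The corresponding probe of $C$ is attached only to neglected ports, so it lies in no bin. This contradiction shows that $M(P)\ge3N+1$.

An algorithm with ratio $3/2$ would distinguish the two cases. Every larger ratio is attainable by Theorem 1′. ∎

**THEOREM 3.**

*Proof.* Fix a nonempty block $Q$, and write $M=M(Q)$, $\kappa=\kappa(Q)$ and $c=31s/18$.

*Procedure A′.* Divide the points of a bin into $s$ classes according to the component in which their weight is largest, breaking ties arbitrarily. Within each class the norms sum to at most 1. By Lemma 1, each class has score at most $1+13/18=31/18$. Hence $\varphi(Q)\le cM$.

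Each $R_i$ can be packed into $M$ bins, so it contains a bin of score at least $\varphi(R_i)/M$. Therefore

$$
\varphi(R_i)\le cM\Bigl(1-\frac{1-\delta}{M}\Bigr)^i\le cM\,e^{-(1-\delta)i/M}.
$$

After at most $\lceil M\ln c/(1-\delta)\rceil$ steps, the remaining score is at most $M$. By Lemma 1(iii), Procedure A′ uses at most

$$
M\ln c/(1-\delta)+1+M+3\kappa
$$

bins. If $M\ge4\kappa/\delta$, this is at most

$$
\Bigl(1+\delta+\frac{\ln c}{1-\delta}\Bigr)M. \tag{3}
$$

*Procedure B′.* We first show that the assignment in step (iii) exists. Let $J$ be a set of split points, and let $I$ be the set of indices $j$ such that $x_{aj}>0$ for some $a\in J$. At least $2|J|$ of the variables belonging to $J$ are positive. A perturbation of these variables preserves all the sums in (1) if it satisfies $|J|+s|I|$ homogeneous linear equations.

If $|J|>s|I|$, these equations have a nonzero solution. Small multiples of it, of either sign, preserve feasibility, which is impossible at a vertex. Thus $|J|\le s|I|$ for every $J$. Hall's theorem now gives an assignment with at most $s$ split points per index, and bipartite matching finds it.

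The split points assigned to $j$ lie in $S_j$ and have norm at most $1/s$, so they form a bin. Every completed trial thus uses at most $2m$ bins.

A bin contains fewer than $s$ points with a given component above $1/s$, and hence fewer than $s^2$ large points. If $M\le k$, the procedure therefore makes a trial corresponding to an optimal packing, and it uses at most $2M$ bins. It makes $n^{O(s^2k)}$ trials in all.

Since $s\ge2$, we have $c>e$, so $2M$ is less than (3). With $k=\lceil4\kappa/\delta\rceil$, the better of the two procedures always meets the bound (3). The shifting argument of Theorem 1′ gives

$$
\tau(G)\le(1+D/\ell)^d\Bigl(1+\delta+\frac{\ln c}{1-\delta}\Bigr).
$$

Choose $\delta$ small and $\ell$ large. The last assertion of the theorem follows from $\ln(31/18)<0.544$. ∎

## REFERENCES

1. S. Bandyapadhyay, S. Bhowmick, T. Inamdar, and K. Varadarajan, "Capacitated Covering Problems in Geometric Spaces," *Discrete Comput. Geom.* **63**, 768–798 (2020).
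2. N. Bansal, A. Caprara, and M. Sviridenko, "A New Approximation Method for Set Covering Problems, with Applications to Multidimensional Bin Packing," *SIAM J. Comput.* **39**, 1256–1278 (2009).
3. P. Berman, M. Karpinski, and A. Lingas, "Exact and Approximation Algorithms for Geometric and Capacitated Set Cover Problems," *Algorithmica* **64**, 295–310 (2012); arXiv:0904.2310.
4. A. K. Chandra, D. S. Hirschberg, and C. K. Wong, "Bin Packing with Geometric Constraints in Computer Network Design," *Opns. Res.* **26**, 760–772 (1978).
5. C. Chekuri and S. Khanna, "On Multidimensional Packing Problems," *SIAM J. Comput.* **33**, 837–851 (2004).
6. G. E. Collins, "Quantifier Elimination for Real Closed Fields by Cylindrical Algebraic Decomposition," *Lecture Notes in Computer Science* **33**, 134–183 (1975).
7. T. Feder and M. Y. Vardi, "The Computational Structure of Monotone Monadic SNP and Constraint Satisfaction: A Study through Datalog and Group Theory," *SIAM J. Comput.* **28**, 57–104 (1998).
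8. A. M. Frieze and M. R. B. Clarke, "Approximation Algorithms for the m-Dimensional 0–1 Knapsack Problem: Worst-Case and Probabilistic Analyses," *European J. Opnl. Res.* **15**, 100–109 (1984).
9. T. Ghasemi and M. Razzazi, "A PTAS for the Cardinality Constrained Covering with Unit Balls," *Theoret. Comput. Sci.* **527**, 50–60 (2014).
10. D. S. Hochbaum and W. Maass, "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI," *J. ACM* **32**, 130–136 (1985).
11. O. H. Ibarra and C. E. Kim, "Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems," *J. ACM* **22**, 463–468 (1975).
12. R. M. Karp, "Reducibility among Combinatorial Problems," in *Complexity of Computer Computations*, pp. 85–103, Plenum Press, New York, 1972.
13. J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation Algorithms for Scheduling Unrelated Parallel Machines," *Math. Programming* **46**, 259–271 (1990).
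14. F. S. Roberts, "On the Boxicity and Cubicity of a Graph," in *Recent Progress in Combinatorics*, pp. 301–310, Academic Press, New York, 1969.
15. S. Sandeep, "Almost Optimal Inapproximability of Multidimensional Packing Problems," *Proceedings 62nd IEEE Symposium on Foundations of Computer Science*, pp. 245–256, 2021.
16. X. Wu and S. Zhou, "Tree Splitting Based Rounding Scheme for Weighted Proportional Allocations with Subsidy," arXiv:2404.07707 (2024).
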